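# A SHORT PROOF OF CONSISTENCY AND ASYMPTOTIC NORMALITY FOR SIMULATED ISING MODELS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

Wei, Lei and Zhang established three theorems on Elastic-net-penalized Markov chain Monte Carlo maximum likelihood estimation (MCMC-MLE): an $\ell_1$ oracle inequality, the asymptotic normality of a decorrelated score, and that of a one-step estimator. We give a short proof of all three. Both penalized estimators in the procedure are bounded by completing a square, and both limit theorems follow from one expansion. The only results quoted are Hoeffding's inequality, Bernstein's inequality for Markov chains and the central limit theorem. The oracle inequality comes out with a smaller constant and a smaller failure probability. With $n$ observations, $p$ parameters and $m$ simulation steps, the limit theorems need only $m/n\to\infty$ in place of $m/n\asymp\log p$.

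*AMS 2000 subject classifications:* Primary 62F12; secondary 62J07, 65C05.

*Keywords and phrases:* Ising models, Monte Carlo likelihood, Elastic-net, oracle inequality, decorrelated score.

## 1. Introduction.

**1.1. Backgrounds.** The Ising model and other discrete Markov random fields are exponential families whose normalizing constant is a sum over exponentially many configurations. The MCMC-MLE of Geyer and Thompson [4] replaces this sum by an importance-weighted average along a simulated Markov chain. Its error has two sources, the data and the simulation.

**1.2. The High Dimensional Background.** When $p$ exceeds $n$, the simulated likelihood has to be penalized. Miasojedow and Rejchel [10] analyzed the Lasso penalty for the Ising model. Wei, Lei and Zhang [14] treated general bounded sufficient statistics with the Elastic-net [15]. Their Theorem 3.1 is an $\ell_1$ oracle inequality. Their Theorem 4.1, which the revised version [13] presents as the main result, gives the null distribution of a decorrelated score of the kind introduced in [2, 11]. Their Theorem 5.1 gives the distribution of the associated one-step estimator.

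We know of no proofs of these theorems other than those in [13, 14], which adapt arguments for the Cox model. The oracle inequality follows Huang et al. [8]. It uses a symmetric Bregman divergence, a double-sum identity, the shape of the function $te^{-4Kt}$ and a random compatibility factor. The limit theorems follow Fang, Ning and Liu [2]. They use separate expansions of the blocks of the Hessian, and the proof of the rate for the decorrelating vector ends by referring to [2].

**1.3. Motivation and Contribution.** We prove the three theorems without using any lemma proved in those papers. The savings occur in three places.

1. *One sum for each simulated average.* A self-normalized average exceeds $t$ exactly when a certain ordinary sum is positive. Its numerator and denominator therefore need no separate control.
2. *One square for both estimators.* The Hessian is a covariance matrix, and a bounded change of weights changes a variance by a bounded factor. This gives lower bounds of the same form for both penalized objectives. Completing the square then yields the oracle inequality and both rates. The rates need no cone condition.
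3. *One expansion for both limits.* We linearize the whole gradient around the population Hessian, where decorrelation is an exact identity.

The tools are classical, and our contribution is the shorter route. Multiplicative comparison of Hessians appears in Bach [1] and in [8, Lemma 3.2]. Our proof of it is the perturbation argument of Holley and Stroock [7]. Turning a ratio into a sum is Fieller's device [3]. Localization by convexity is used by Hjort and Pollard [5] and van de Geer [12]. Bounding the cross term for the decorrelating vector by a Hessian seminorm is taken from [14, Appendix B.2]. We do not treat the applications to false discovery rates in [14, Section 6].

**1.4. Outline.** Section 2 sets up the model. Sections 3, 4 and 5 state the three theorems, numbered as in [14]. The appendices contain the complete proofs.

## 2. Preliminaries.

For a vector or a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. We write $u_S$ for the restriction of $u$ to an index set $S$, and $e_j$ for the $j$th unit vector. For a probability measure $\nu$, the mean of $f$ under $\nu$ is $\nu f$.

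**2.1. The Penalized MCMC-MLE.** Let $\mathcal X$ be a finite set, let $\varphi:\mathcal X\to\mathbb R^p$, and let $\pi_\theta(x)\propto e^{\theta^T\varphi(x)}$. The observations $X_1,\dots,X_n$ are independent with law $\pi_{\theta^*}$, and $P_n$ is their empirical measure. The simulation $Y_1,\dots,Y_m$ is a stationary Markov chain with invariant distribution $h>0$. The simulated negative log-likelihood is

$$
\mathcal L(\theta)=-\theta^TP_n\varphi+\log\Big(\frac1m\sum_{i=1}^m\frac{e^{\theta^T\varphi(Y_i)}}{h(Y_i)}\Big).
$$

For $\lambda_1,\lambda_2>0$, the estimator is

$$
\hat\theta=\arg\min_\theta\ \big\{\mathcal L(\theta)+\lambda_1\|\theta\|_1+\lambda_2\|\theta\|_2^2\big\}. \tag{1}
$$

Let $T$ be the support of $\theta^*$, and let $s=|T|$.

**2.2. The Concentration Inequalities.** Hoeffding's inequality [6] states that the mean of $n$ independent centered variables, each confined to an interval of length $2K$, exceeds $t$ in absolute value with probability at most $2e^{-nt^2/(2K^2)}$.

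We assume that the chain has absolute spectral gap $1-\kappa>0$. Here $\kappa$ is the norm of its transition operator on the mean-zero functions in $L^2(h)$.

**Lemma 2.1** (Jiang, Sun and Fan [9]). *Let $A_1=(1+\kappa)/(1-\kappa)$. Let $A_2=1/3$ if $\kappa=0$, and $A_2=5/(1-\kappa)$ otherwise. If $E_hg=0$, $E_hg^2\le V$ and $|g|\le M$, then for $t>0$,*

$$
P\Big(\frac1m\sum_{i=1}^m g(Y_i)>t\Big)\le\exp\Big(-\frac{mt^2}{2(A_1V+A_2Mt)}\Big). \tag{2}
$$

The same inequality is quoted in [14], where the constants are called $\beta_1,\beta_2$. We use nothing about the chain except (2), so any constants for which (2) holds may be substituted.

**2.3. More Notations.** Put

$$
\rho=\pi_{\theta^*}/h,\qquad M_1=E_h\rho^2,\qquad M_2=\max\rho\ge1,\qquad \psi=\varphi-\pi_{\theta^*}\varphi,\qquad H^*=\pi_{\theta^*}(\psi\psi^T).
$$

Let $Q_\theta$ be the probability measure that gives $Y_i$ a weight proportional to $e^{\theta^T\varphi(Y_i)}/h(Y_i)$, and let $Q=Q_{\theta^*}$. Differentiation gives

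$$
\nabla\mathcal L(\theta)=Q_\theta\psi-P_n\psi,\qquad H(\theta):=\nabla^2\mathcal L(\theta)=\operatorname{Cov}_{Q_\theta}(\varphi). \tag{3}
$$

In particular $\mathcal L$ is convex. Finally, put

$$
z=\|\nabla\mathcal L(\theta^*)\|_\infty,\qquad \sigma(u)=\big(u^TH(\theta^*)u\big)^{1/2}.
$$

## 3. $\ell_1$ Consistency via Completing a Square.

The regularity conditions are those of [14]. Fix $\zeta>1$.

**Assumption 1.** $\|\varphi(x)\|_\infty\le K$ for all $x$.

**Assumption 2.** There is $C_{\min}>0$ such that $s\,u^TH^*u\ge C_{\min}\|u_T\|_1^2$ whenever $\|u_{T^c}\|_1\le\zeta\|u_T\|_1$.

**Assumption 3.** $\|\theta^*\|_\infty\le B$.

Assumption 1 gives $\|H^*\|_\infty\le K^2$ and $\sigma(u)\le K\|u\|_1$. The first lemma compares Hessians at different parameters, and the second controls the simulation error.

**Lemma 3.1** (Appendix A.1). *Under Assumption 1, let $\epsilon=2K\|\theta-\theta^*\|_1$. For all $u,v\in\mathbb R^p$,*

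$$
u^TH(\theta)u\ge e^{-\epsilon}\sigma(u)^2,\qquad |u^T\{H(\theta)-H(\theta^*)\}v|\le(e^\epsilon-1)\,\sigma(u)\sigma(v).
$$

**Lemma 3.2** (Appendix A.2). *If $\pi_{\theta^*}f=0$ and $|f|\le b$, then for $t>0$,*

$$
P(|Qf|>t)\le\gamma(b,t):=2\exp\Big(-\frac{mt^2}{4b(2bA_1M_1+tA_2M_2)}\Big). \tag{4}
$$

*In particular, under Assumption 1,*

$$
P(\|Q\psi\|_\infty>t)\le p\,\gamma(2K,t),\qquad P(\|Q(\psi\psi^T)-H^*\|_\infty>t)\le p^2\gamma(4K^2,t). \tag{5}
$$

Let $\Phi(u)$ be the objective in (1) at $\theta^*+u$ minus its value at $\theta^*$. Let $\mathcal B=\{u:\|u\|_1\le1/(4K)\}$.

**Lemma 3.3** (Appendix A.3). *Under Assumptions 1 and 3, every $u\in\mathcal B$ satisfies*

$$
\Phi(u)\ge(\lambda_1-z)\|u\|_1-2(\lambda_1+\lambda_2B)\|u_T\|_1+\tfrac5{12}\sigma(u)^2. \tag{6}
$$

*If $\Phi>0$ on the boundary of $\mathcal B$, then $\hat\theta-\theta^*\in\mathcal B$.*

These lemmas give the oracle inequality.

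**Theorem 3.1** (Appendix A.4). *Let Assumptions 1–3 hold with $s\ge1$, and put*

$$
\tau_1=\frac{\zeta-1}{\zeta+1}\lambda_1-2\lambda_2B,\qquad \tau_2=\frac{C_{\min}}{2s(\zeta+1)^2},\qquad R=\frac{(\zeta+1)s\lambda_1}{C_{\min}}.
$$

*If $\tau_1>0$ and $R\le1/(4eK)$, then*

$$
\|\hat\theta-\theta^*\|_1\le\tfrac52R
$$

*with probability at least $1-\delta$, where*

$$
\delta=2p\,e^{-\frac{n\tau_1^2}{8K^2}}+2p\,e^{-\frac{m\tau_1^2}{16K(8KA_1M_1+\tau_1A_2M_2)}}+2p^2e^{-\frac{m\tau_2^2}{16K^2(8K^2A_1M_1+\tau_2A_2M_2)}}.
$$

**Remark 3.1.** The bound in [14] is $eR$, and the condition $R\le1/(4eK)$ is the one assumed in its Appendix A.5. The failure probability derived in its Appendices A.2 and A.3 consists of the three terms of $\delta$ and three further terms.

## 4. Decorrelated Score Test.

Write $\theta=(\alpha,\beta^T)^T$ with $\alpha$ scalar, and partition matrices accordingly. The hypothesis to be tested is $\alpha^*=\alpha_0$. Define

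$$
w^*=(H^*_{\beta\beta})^{-1}H^*_{\beta\alpha},\qquad \hat w\in\arg\min_w\Big\{\tfrac12w^TH_{\beta\beta}(\hat\theta)w-w^TH_{\beta\alpha}(\hat\theta)+\lambda'\|w\|_1\Big\}.
$$

Let $s'$ be the number of nonzero entries of $w^*$. Put $v^*=(1,-w^{*T})^T$ and $\hat v=(1,-\hat w^T)^T$. The decorrelated score, the partial information and its estimator are

$$
\hat U(\alpha,\hat\beta)=\hat v^T\nabla\mathcal L(\alpha,\hat\beta),\qquad H^*_{\alpha|\beta}=v^{*T}H^*e_1,\qquad \hat H_{\alpha|\beta}=\hat v^TH(\hat\theta)e_1.
$$

**Assumption 4.** The eigenvalues of $H^*$ are at least $\lambda_{\min}>0$.

**Assumption 5.** $\|w^*\|_\infty\le D$.

By the definition of $w^*$ and these assumptions,

$$
H^*v^*=H^*_{\alpha|\beta}\,e_1,\qquad H^*_{\alpha|\beta}=v^{*T}H^*v^*\ge\lambda_{\min},\qquad \|v^*\|_1\le1+s'D. \tag{7}
$$

From now on $n,p\to\infty$. The constants $K,B,D,\lambda_{\min}$ are fixed, and $s,s',M_1,M_2,A_1,A_2$ stay bounded. With $r=\sqrt{\log(p)/n}$, we require

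$$
r\to0,\qquad m/n\to\infty,\qquad \lambda_1\asymp\lambda_2\asymp\lambda'\asymp r,\qquad \lambda_1\ge3Kr. \tag{8}
$$

**Lemma 4.1** (Appendix B.1). *Under Assumptions 1, 3, 4, 5 and (8),*

$$
\|\hat\theta-\theta^*\|_1=O_p(r),\qquad \|\hat v-v^*\|_1=O_p(r).
$$

The main theorem follows by a single linearization.

**Theorem 4.1** (Appendix B.2). *Let Assumptions 1, 3, 4, 5 and (8) hold, and put $f^*=v^{*T}\psi$. Then $\hat H_{\alpha|\beta}=H^*_{\alpha|\beta}+O_p(r)$. For every possibly random $\alpha=\alpha^*+O_p(r)$,*

$$
\hat U(\alpha,\hat\beta)=-P_nf^*+H^*_{\alpha|\beta}(\alpha-\alpha^*)+O_p(r^2+m^{-1/2}). \tag{9}
$$

*If also $\log p=o(\sqrt n)$, then under the null hypothesis $\alpha^*=\alpha_0$,*

$$
\sqrt{n/H^*_{\alpha|\beta}}\;\hat U(\alpha_0,\hat\beta)\xrightarrow{d}N(0,1),
$$

*and the same holds with $\hat H_{\alpha|\beta}$ in place of $H^*_{\alpha|\beta}$.*

**Remark 4.1.** The conditions under which [14] proves its Theorem 4.1 imply ours.

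- It assumes $m/n\asymp\log p$, relaxed in [13] to $m/n\gtrsim\log p$. Either gives $m/n\to\infty$ and $\sqrt{\log(p)/n}+\sqrt{\log(p)/m}\asymp r$.
- Its rate for $\hat\theta$ is obtained with the choice of $\lambda_1$ in its display (14), which forces $\lambda_1>4\sqrt2Kr$.
- It treats $M_1$, $M_2$ and the spectral gap as constants from its Remark 3.1 onward.
- The condition $\log p=o(\sqrt n)$ is announced in its Section 1.3, used in its Appendix B.4, and stated in the theorem in [13].

We do not need Assumption 2 here, nor an upper bound on the eigenvalues of $H^*$. The implied constants for $\lambda_2$ and $\lambda'$ are arbitrary.

## 5. Confidence Interval via the Same Expansion.

The derivative of $\hat U(\cdot,\hat\beta)$ at $\hat\alpha$ is $\hat H_{\alpha|\beta}$. The one-step estimator is therefore

$$
\tilde\alpha=\hat\alpha-\hat U(\hat\alpha,\hat\beta)/\hat H_{\alpha|\beta}.
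$$

**Theorem 5.1** (Appendix C). *Let Assumptions 1, 3, 4, 5 and (8) hold, and let $\log p=o(\sqrt n)$. Then*

$$
\sqrt{nH^*_{\alpha|\beta}}\,(\tilde\alpha-\alpha^*)\xrightarrow{d}N(0,1),
$$

*and the same holds with $\hat H_{\alpha|\beta}$ in place of $H^*_{\alpha|\beta}$.*

Consequently, for $q>0$, the interval $\tilde\alpha\pm q\,(n\hat H_{\alpha|\beta})^{-1/2}$ covers $\alpha^*$ with probability tending to $P(|N(0,1)|\le q)$.

## REFERENCES

[1] Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* **4** 384–414.

[2] Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. *Journal of the Royal Statistical Society, Series B* **79** 1415–1437.

[3] Fieller, E. C. (1954). Some problems in interval estimation. *Journal of the Royal Statistical Society, Series B* **16** 175–185.

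[4] Geyer, C. J. and Thompson, E. A. (1992). Constrained Monte Carlo maximum likelihood for dependent data. *Journal of the Royal Statistical Society, Series B* **54** 657–699.

[5] Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

[6] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

[7] Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics* **46** 1159–1194.

[8] Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *The Annals of Statistics* **41** 1142–1165.

[9] Jiang, B., Sun, Q. and Fan, J. (2018). Bernstein's inequality for general Markov chains. arXiv:1805.10721.

[10] Miasojedow, B. and Rejchel, W. (2018). Sparse estimation in Ising model via penalized Monte Carlo methods. *Journal of Machine Learning Research* **19** 2979–3004.

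[11] Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *The Annals of Statistics* **45** 158–195.

[12] van de Geer, S. A. (2008). High-dimensional generalized linear models and the lasso. *The Annals of Statistics* **36** 614–645.

[13] Wei, H., Lei, X., Han, Y. and Zhang, H. High-dimensional inference and FDR control for simulated Markov random fields. Revised version of [14], arXiv:2202.05612.

[14] Wei, H., Lei, X. and Zhang, H. (2022). Inference and FDR control for simulated Ising models in high-dimension. arXiv:2202.05612.

[15] Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society, Series B* **67** 301–320.

## APPENDIX A: PROOFS OF THE RESULTS IN SECTION 3

**A.1. Proof of Lemma 3.1.** The density of $Q_\theta$ with respect to $Q$ is $e^Z/Qe^Z$, where $Z=(\theta-\theta^*)^T\varphi$. Since $|Z|\le\epsilon/2$, this density lies in $[e^{-\epsilon},e^\epsilon]$. By (3), $u^TH(\theta)u=\min_cQ_\theta[(u^T\varphi-c)^2]$. Hence

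$$
e^{-\epsilon}\sigma(u)^2\le u^TH(\theta)u\le e^\epsilon\sigma(u)^2.
$$

Thus $\Delta=H(\theta)-H(\theta^*)$ satisfies $|u^T\Delta u|\le(e^\epsilon-1)\sigma(u)^2$. Applying this to $u+v$ and $u-v$ gives $2|u^T\Delta v|\le(e^\epsilon-1)\{\sigma(u)^2+\sigma(v)^2\}$. Replace $(u,v)$ by $(tu,v/t)$ and take the infimum over $t>0$. $\square$

**A.2. Proof of Lemma 3.2.** We may assume $t\le b$. Put $g=\rho(f-t)+t$. The weights of $Q$ are proportional to $\rho(Y_i)$, so

$$
Qf>t\iff\frac1m\sum_{i=1}^mg(Y_i)>t.
$$

We have $E_hg=0$, $E_hg^2\le E_h[\rho^2(f-t)^2]\le4b^2M_1$, and $|g|\le\rho|f|+t|1-\rho|\le2bM_2$. Applying (2), and repeating the argument for $-f$, proves (4).

For (5), apply (4) and a union bound to the functions $\psi_j$ and $\psi_j\psi_k-H^*_{jk}$. Clearly $|\psi_j|\le2K$. The pair $(\psi_j,\psi_k)$ stays in an axis-parallel square of side $2K$ containing the origin. On this square, $xy$ attains its maximum at the upper right or lower left corner, and its minimum at one of the other two. The two extremal corners thus share a side, along which $xy$ changes by at most $4K^2$. Hence $\psi_j\psi_k$ is within $4K^2$ of its mean $H^*_{jk}$. $\square$

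**A.3. Proof of Lemma 3.3.** For $u\in\mathcal B$ and $0\le t\le1$, Lemma 3.1 gives $u^TH(\theta^*+tu)u\ge(1-t/2)\sigma(u)^2$. Since $\int_0^1(1-t)(1-t/2)\,dt=5/12$, Taylor's formula yields

$$
\mathcal L(\theta^*+u)-\mathcal L(\theta^*)\ge-z\|u\|_1+\tfrac5{12}\sigma(u)^2.
$$

The penalties satisfy

$$
\|\theta^*+u\|_1-\|\theta^*\|_1\ge\|u\|_1-2\|u_T\|_1,\qquad \|\theta^*+u\|_2^2-\|\theta^*\|_2^2\ge-2B\|u_T\|_1.
$$

Together these prove (6). By convexity, $\Phi\le0$ on the segment from $0$ to $\hat\theta-\theta^*$. If $\Phi>0$ on the boundary of $\mathcal B$, this segment cannot leave $\mathcal B$. $\square$

**A.4. Proof of Theorem 3.1.** By Hoeffding's inequality and (5), with probability at least $1-\delta$,

$$
\|P_n\psi\|_\infty\le\tau_1/2,\qquad \|Q\psi\|_\infty\le\tau_1/2,\qquad \|Q(\psi\psi^T)-H^*\|_\infty\le\tau_2.
$$

We work on this event, where $z\le\tau_1\le\lambda_1$. Take any $u\in\mathcal B$ with $\Phi(u)\le0$, and put $a=\|u_T\|_1$. Since $\lambda_1-\tau_1=2\lambda_1/(\zeta+1)+2\lambda_2B$, inequality (6) gives

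$$
0\ge\frac{2\lambda_1}{\zeta+1}\|u\|_1-2\lambda_1a+\tfrac5{12}\sigma(u)^2. \tag{10}
$$

In particular $\|u\|_1\le(\zeta+1)a$, so Assumption 2 applies to $u$. Therefore

$$
\sigma(u)^2=u^TQ(\psi\psi^T)u-(u^TQ\psi)^2\ge\Big\{\frac{C_{\min}}s-(\zeta+1)^2\Big(\tau_2+\frac{\lambda_1^2}4\Big)\Big\}a^2\ge\frac{12\,C_{\min}}{25\,s}\,a^2.
$$

For the last step, Assumption 2 at $e_j$ with $j\in T$ gives $C_{\min}/s\le K^2$. Hence $(\zeta+1)^2\lambda_1^2/4\le(KR)^2C_{\min}/(4s)\le C_{\min}/(50s)$.

Substitute this bound in (10) and complete the square in $a$:

$$
\frac{2\lambda_1}{\zeta+1}\|u\|_1\le2\lambda_1a-\frac{C_{\min}}{5s}a^2\le\frac{5s\lambda_1^2}{C_{\min}}.
$$

Thus $\|u\|_1\le\frac52R<1/(4K)$. It follows that $\Phi>0$ on the boundary of $\mathcal B$. By Lemma 3.3, we may therefore take $u=\hat\theta-\theta^*$. $\square$

## APPENDIX B: PROOFS OF THE RESULTS IN SECTION 4

**B.1. Proof of Lemma 4.1.** Apply (5) with $t$ an arbitrarily small fixed multiple of $r$. Since $mr^2/\log p=m/n\to\infty$, both probabilities tend to zero. Hence $\|Q\psi\|_\infty=o_p(r)$, and

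$$
\eta:=\|H(\theta^*)-H^*\|_\infty=o_p(r),\qquad P\big(z\le\tfrac52Kr\big)\to1. \tag{11}
$$

The second claim also uses Hoeffding's bound $P(\|P_n\psi\|_\infty>2Kr)\le2/p$.

Let $S$ be the union of the supports of $\theta^*$ and $v^*$, so that $|S|=O(1)$. Assumption 4 gives $\lambda_{\min}\|u\|_2^2\le\sigma(u)^2+\eta\|u\|_1^2$. Therefore, for all $u$,

$$
\|u_S\|_1\le\sqrt{|S|/\lambda_{\min}}\,\big(\sigma(u)+\sqrt\eta\,\|u\|_1\big). \tag{12}
$$

*The rate of $\hat\theta$.* Insert (8), (11) and (12) in (6). With probability tending to one, for every $u\in\mathcal B$, the increment $\Phi(u)$ is at least

$$
cr\|u\|_1-Wr\,\sigma(u)+\tfrac5{12}\sigma(u)^2\ \ge\ cr\|u\|_1-\tfrac35W^2r^2. \tag{13}
$$

Here $c>0$ is a constant, and $W=O_p(1)$ does not depend on $u$. Since $r\to0$, the right side is positive on the boundary of $\mathcal B$ with probability tending to one. Lemma 3.3 then allows $u=\hat\theta-\theta^*$. For this choice $\Phi(u)\le0$, so $\|u\|_1\le3W^2r/(5c)=O_p(r)$.

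*The rate of $\hat v$.* The vector $\hat v$ minimizes $\frac12v^TH(\hat\theta)v+\lambda'\|v\|_1$ subject to $v_1=1$. Comparing it with $v^*$ shows that $u=\hat v-v^*$ satisfies

$$
0\ge\lambda'\|u\|_1-2\lambda'\|u_S\|_1+u^TH(\hat\theta)v^*+\tfrac12u^TH(\hat\theta)u. \tag{14}
$$

Apply Lemma 3.1 at $\hat\theta$, where $\epsilon=O_p(r)$. The last term of (14) is at least $\frac5{12}\sigma(u)^2$ with probability tending to one. Since $u_1=0$, (7) gives $u^TH^*v^*=0$. Hence

$$
|u^TH(\hat\theta)v^*|\le(e^\epsilon-1)\sigma(v^*)\sigma(u)+\eta\|v^*\|_1\|u\|_1=O_p(r)\,\sigma(u)+o_p(r)\,\|u\|_1.
$$

By (12) and $\lambda'\asymp r$, the right side of (14) is again bounded below by (13) with probability tending to one, for new $c>0$ and $W=O_p(1)$. Thus $\|u\|_1=O_p(r)$. $\square$

**B.2. Proof of Theorem 4.1.** Let $\theta=(\alpha,\hat\beta^T)^T$, so that $\|\theta-\theta^*\|_1=O_p(r)$ by Lemma 4.1. Lemma 3.1 applied to unit vectors, together with (11), gives

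$$
\sup_{0\le t\le1}\|H(\theta^*+t(\theta-\theta^*))-H^*\|_\infty=O_p(r). \tag{15}
$$

Taking $\alpha=\hat\alpha$ and using $\|\hat v-v^*\|_1=O_p(r)$, we obtain $\hat H_{\alpha|\beta}=H^*_{\alpha|\beta}+O_p(r)$.

For general $\alpha$, integrate the Hessian along the segment. By (15),

$$
\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta^*)-H^*(\theta-\theta^*)\|_\infty=O_p(r^2).
$$

With (11) and $\|H^*\|_\infty\le K^2$, this shows that $\|\nabla\mathcal L(\theta)\|_\infty=O_p(r)$. Replacing $\hat v$ by $v^*$ in the score therefore costs $O_p(r^2)$. By (3) and (7),

$$
\hat U(\alpha,\hat\beta)=v^{*T}\nabla\mathcal L(\theta)+O_p(r^2)=Qf^*-P_nf^*+H^*_{\alpha|\beta}(\alpha-\alpha^*)+O_p(r^2).
$$

The function $f^*$ has mean zero under $\pi_{\theta^*}$, and $|f^*|\le2K(1+s'D)$. So (4) gives $Qf^*=O_p(m^{-1/2})$, which proves (9).

If $\log p=o(\sqrt n)$, the remainder in (9) is $o_p(n^{-1/2})$. The variables $f^*(X_i)$ are independent, centered and uniformly bounded, with variance $H^*_{\alpha|\beta}\ge\lambda_{\min}$. Lindeberg's theorem gives

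$$
\sqrt{n/H^*_{\alpha|\beta}}\;P_nf^*\xrightarrow{d}N(0,1). \tag{16}
$$

Take $\alpha=\alpha^*$ in (9). Since $\hat H_{\alpha|\beta}/H^*_{\alpha|\beta}\to1$ in probability, both limits follow from Slutsky's lemma. $\square$

## APPENDIX C: PROOF OF THEOREM 5.1

By Theorem 4.1 and (7), $\hat H_{\alpha|\beta}>0$ with probability tending to one. Taking $\alpha=\hat\alpha$ in (9) gives

$$
\hat H_{\alpha|\beta}(\tilde\alpha-\alpha^*)=P_nf^*+(\hat H_{\alpha|\beta}-H^*_{\alpha|\beta})(\hat\alpha-\alpha^*)+O_p(r^2+m^{-1/2}).
$$

The middle term is $O_p(r^2)$, so the right side equals $P_nf^*+o_p(n^{-1/2})$. Both limits follow from (16) and Slutsky's lemma. $\square$
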